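# Minimax estimation of quantile-based entropy under length-biased sampling when the quantile density may vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a lifetime distribution is the integral of the logarithm of its quantile density $q$. We study its estimation from length-biased data when $q$ is smooth but may vanish. We assume that the support is bounded and bounded away from zero, and that the $s$-Hölder norm of $q$ and $\int q^{-a}$ are at most a sufficiently large constant. No estimator then has a worst-case error of smaller order than $(n\log n)^{-as}\vee n^{-1/2}$. If $s\ge 1/4$ or $a\le2$, a combination of logarithmic spacings attains this rate without knowledge of $s$ or $a$. If in addition $as<1$, the kernel quantile density plug-in estimator of Pavithradas and Rajesh, with the Epanechnikov kernel, is slower by a power of $n$ for every deterministic bandwidth in $(0,1]$.

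## 1. Introduction

Let $X$ be a positive random variable with density $f$, quantile function $Q$ and quantile density $q=Q'=1/f(Q)$. Its Shannon entropy is

$$\xi=-\int f(x)\log f(x)\,dx=\int_0^1\log q(u)\,du. \tag{1}$$

The second form underlies the spacing estimators of Vasicek (1976) and van Es (1992). Sunoj and Sankaran (2012) developed it for lifetime models specified through $Q$. In many lifetime studies, one observes not $X$ but a length-biased variable $Y$ with density

$$g(x)=xf(x)/\mu,\qquad \mu=E(X);$$

see Vardi (1982).

Pavithradas and Rajesh (2025) inserted into (1) the quantile density estimators of Akbari et al. (2019). For the kernel version $\hat\xi_2$, their Theorem 3.2 states the almost sure rate $h_n^{-1}(\log\log n/n)^{1/2}\vee h_n^2$, which is at best $(\log\log n/n)^{1/3}$. Their argument uses a bound on $q''$ to control the error in $q$. Passing from $q$ to $\log q$ also requires $q$ to stay away from zero, which in their setting follows from a separate assumption that $f''$ is bounded. Yet zeros of $q$, which are poles of $f$, are natural in quantile models. The Govindarajulu family in their simulations has $q(1)=0$. This leads us to ask how far smoothness of $q$ determines the attainable accuracy once zeros are allowed.

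The closest minimax result is that of Han et al. (2020). For direct samples from a density on $[0,1]$ with smoothness $s\le2$ in $L^p$, $2\le p<\infty$, they obtained the rate $(n\log n)^{-s/(s+1)}+n^{-1/2}$. Their difficulty comes from small values of $f$. Ours comes from large values, and our densities need not be square integrable. Berrett et al. (2019) constructed efficient weighted nearest-neighbour estimators for classes of smooth bounded densities. Bouzebda et al. (2013) studied a quantile density plug-in estimator for direct samples with $q$ positive. An effective sample size of $n\log n$ is familiar for discrete entropy (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). We know of no earlier minimax rate for smooth quantile densities with zeros, even under direct sampling.

We bound the $s$-Hölder norm of $q$ and $\int q^{-a}$ by a large constant, and keep the support in a compact subset of $(0,\infty)$. For $s\ge1/4$ or $a\le2$, we prove that the minimax rate is

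$$\rho_n=(n\log n)^{-as}\vee n^{-1/2}. \tag{2}$$

At the smoothness $s=2$ considered by Pavithradas and Rajesh, root-$n$ estimation is therefore possible exactly when $a\ge1/4$. At $a=1/4$, the estimator $\hat\xi_2$ with their kernel has worst-case error at least of order $n^{-1/3}$ for every deterministic bandwidth in $(0,1]$.

Section 2 describes the model. Section 3 proves the lower bound and constructs the optimal estimator. Section 4 compares it with $\hat\xi_2$, and determines which Denjoy–Carleman smoothness conditions can replace the bound on $\int q^{-a}$. Section 5 concludes.

## 2. Quantile densities under length-biased sampling

Let $Y_1,\dots,Y_n$ be independent with density $g$, and let $Y_{1:n}<\dots<Y_{n:n}$ be their order statistics. Put

$$\mu_n=n\Big/\sum_{i=1}^nY_i^{-1},\qquad T_i=\frac{\mu_n}{n}\sum_{j\le i}Y_{j:n}^{-1}.$$

For a kernel $K$ and a bandwidth $h$, the plug-in estimator is

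$$\hat\xi_2=\int_0^1\log q_{2n}(u)\,du,\qquad q_{2n}(u)=\frac1h\sum_{i=1}^{n-1}K\Big(\frac{T_i-u}{h}\Big)(Y_{i+1:n}-Y_{i:n}). \tag{3}$$

Let $R$ be the quantile function of $Y$, and let $r=R'$. We write $Y_i=R(U_i)$ with $U_i$ uniform on $[0,1]$. Since $f(x)=\mu g(x)/x$,

$$\xi=\mu\Big\{\theta+E\frac{\log Y}{Y}\Big\}-\log\mu,\qquad \theta=\int_0^1\frac{\log r}{R},\qquad \frac1\mu=E\frac1Y. \tag{4}$$

For $s>0$, put $d=\lceil s\rceil$. Let $\|q\|_{(s)}$ be the largest of the norms $\|q^{(j)}\|_\infty$, $0\le j<d$, and the Hölder constant of order $s-d+1$ of $q^{(d-1)}$ on $[0,1]$.

### Assumptions

For $s,a>0$, the class $\mathcal Q(s,a,M)$ consists of the quantile functions that satisfy:

1. $\|q\|_{(s)}\le M$.
2. $\int_0^1q^{-a}\le M$, or equivalently $\int f^{1+a}\le M$.
3. $1/M\le Q(0)\le M$.

### Remark

Assumption 1 with $s=2$ is a uniform version of boundedness of $q''$. Assumption 2 allows any number of zeros at unknown positions. The lower bound in Assumption 3 corresponds to the condition on $E(Y^{-2})$ in Pavithradas and Rajesh (2025), because $q\le M$ gives

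$$\mu E(Y^{-2})=\int_0^1\frac{du}{Q(u)}\ge \frac1M\log\Big(1+\frac M{Q(0)}\Big).$$

Below, $c$ and $C$ are positive constants that depend only on the class, the kernel and the order of the moment considered. The sample size is sufficiently large unless stated otherwise.

**Lemma 2.1.** *There is $M'=M'(s,a,M)$ such that $Q\in\mathcal Q(s,a,M)$ implies $R\in\mathcal Q(s,a,M')$. The same holds with $Q$ and $R$ interchanged.*

*Proof.* Put $v(u)=\mu^{-1}\int_0^uQ$. Then $R(v(u))=Q(u)$ and $r(v(u))=\mu q(u)/Q(u)$. Both $Q$ and $\mu$ lie in $[1/M,2M]$, so $c\le v'\le C$ and $\|v'\|_{(s)}\le C$. The product, chain and inverse function rules give $\|r\|_{(s)}\le C$. A change of variable gives $\int r^{-a}\le C$. For the converse, use $u(v)=\mu\int_0^v1/R$ and $q(u(v))=R(v)r(v)/\mu$. ∎

## 3. Entropy estimation

### 3.1. A lower bound for all estimators

**Theorem 3.1.** *Let $s,a>0$, and let $M$ be sufficiently large in terms of $s$ and $a$. Then, for all large $n$,*

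$$\inf_{\hat\xi}\ \sup_{\mathcal Q(s,a,M)}P\big(|\hat\xi-\xi|\ge c\rho_n\big)\ge\frac14 .$$

*This remains true if $q$ is also required to be strictly positive and infinitely differentiable.*

We use priors with matching moments, following Lepski et al. (1999) and Wu and Yang (2016). The additional problem is to place tall peaks of very unequal heights in $f$ while keeping $q$ uniformly smooth. We use overlapping peaks, and choose priors for which every peak moves the mean entropy in the same direction.

*Proof.* For the rate $n^{-1/2}$, take $Q(0)=1$ and $q_t(u)=1+t(2u-1)$, with $1/4\le t\le1/2$. The density is $\{(1-t)^2+4t(x-1)\}^{-1/2}$ on $[1,2]$. Hence $\chi^2(g_t,g_{t'})\le C(t-t')^2$, while $d\xi/dt\le-c$. Le Cam's two-point argument with $|t-t'|=cn^{-1/2}$ gives the bound.

It remains to obtain the rate $(n\log n)^{-as}$ when $as<1/2$.

*Step 1: two priors.* Let $D=\lceil2\log_2n\rceil$ and $p=\lceil a\rceil+3$. Define

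$$\Pi(y)=\prod_{l=2}^{p+1}(1+ly)\prod_{i=1}^D\Big(1+\frac y{i^2}\Big),$$

and let $\Pi_\infty$ be the corresponding convergent product with $D=\infty$. Partial fractions give

$$\frac1{\Pi(y)}=\int\frac{\sigma(dz)}{y+z} \tag{5}$$

for a signed measure $\sigma$ on the points $1/l$ and $i^2$. Expanding (5) at infinity shows that $\int z^k\sigma(dz)=0$ for $0\le k\le D$.

The atoms at $1/l$ are bounded uniformly in $D$, since $\prod_{i\ge1}(1-1/(2i^2))>0$. The other atoms satisfy

$$|\sigma(\{j^2\})|=\frac{2j^2(D!)^2}{(D-j)!\,(D+j)!}\prod_{l=2}^{p+1}(lj^2-1)^{-1}\le2j^{2-2p}.$$

Thus $\int(1+z)^{p-2}|\sigma|(dz)\le C$. The positive and negative parts $\sigma^\pm$ have a common mass $\tau\le C$, and (5) gives $2\tau\ge1/\Pi_\infty(1)$.

The probability measures $\nu_\pm=\sigma^\pm/\tau$ are therefore supported in $(0,D^2]$ and have the same first $D$ moments. Their moments of orders $2$ and $1+a$ are bounded uniformly in $n$.

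*Step 2: the densities.* Put

$$\eta=\frac1{200nD},\quad A=\eta^{-s},\quad \ell=\eta^{1+s},\quad W=\eta^{s(1+a)},\quad N=\lfloor W/\ell\rfloor=\lfloor\eta^{as-1}\rfloor .$$

Then $A\ell=\eta$, $A^{1+a}W=1$ and $N\ge\sqrt n$. On $[1,2]$, let $\omega(x)=\{W^2+(x-3/2)^2\}^{1/2}$ and

$$\phi_0=\omega^{-s/(1+s)}+AW^2\omega^{-2},\qquad \phi_j(x)=A\operatorname{sech}\Big(\frac{x-3/2}{\ell}-j\Big),\quad 1\le j\le N.$$

We have $1\le\phi_0\le2A$ and $\sum_{j\ge1}\phi_j\le CA$. Also $\int\phi_j\le\pi\eta$ for $j\ge1$.

Draw $z_1,\dots,z_N$ independently, either all from $\nu_+$ or all from $\nu_-$. Set

$$\phi=\phi_0+\sum_{j=1}^Nz_j\phi_j,\qquad Z=\int_1^2\phi,\qquad f=\phi/Z .$$

Since $s(1+a)<1+s$, we have $\int\phi_0^{1+a}\le C$. Jensen's inequality gives $(\sum z_j\phi_j)^{1+a}\le CA^a\sum z_j^{1+a}\phi_j$. Therefore

$$E_\pm\int\phi^{1+a}\le C+CA^aN\eta\le C. \tag{6}$$

By Markov's inequality, $\int\phi^{1+a}\le C$ on an event of prior probability at least $0.95$. On this event $1\le Z\le C$, $q\le C$, and Assumptions 2 and 3 hold.

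To verify Assumption 1 on the same event, we first show that

$$|\phi^{(k)}|\le C\phi^{1+k(1+1/s)},\qquad 1\le k\le d. \tag{7}$$

The background satisfies $|\phi_0^{(k)}|\le C\phi_0\omega^{-k}$, and $\omega^{-1}\le\phi_0^{1+1/s}$. The peaks satisfy $|\phi_j^{(k)}|\le C\ell^{-k}\phi_j$, and $\ell^{-1}=A^{1+1/s}$. If $|x-3/2|\le2W$, then $\phi\ge A/5$, which gives (7). Elsewhere,

$$\sum_jz_j|\phi_j^{(k)}|\le CND^2A\ell^{-d}e^{-N}\le1,$$

which gives (7) again. Since $Z\le C$, the same inequality holds for $f$.

At $x=Q(u)$ we have $d/du=f^{-1}d/dx$. Thus $q^{(k)}$ is a fixed linear combination of terms $f^{-1-k}\prod_i(f^{(k_i)}/f)$ with $\sum k_i=k$. It follows that

$$|q^{(k)}|\le Cq^{1-k/s},\qquad 0\le k\le d.$$

In particular, the derivatives of order below $d$ are bounded, and $q^{1/s}$ has Lipschitz constant at most $C$. On an interval of length $t$, there are two possibilities:

- $q^{1/s}\ge t$ throughout, in which case $|q^{(d)}|\le Ct^{s-d}$.
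- $q^{1/s}\le Ct$ throughout, in which case $|q^{(d-1)}|\le Ct^{s-d+1}$.

In both cases the oscillation of $q^{(d-1)}$ is at most $Ct^{s-d+1}$. Hence, for large $M$, each prior gives probability at least $0.95$ to $\mathcal Q(s,a,M)$.

*Step 3: separation of the entropies.* Write $\Psi=\int\phi\log\phi$, so that $\xi=\log Z-\Psi/Z$. For $y>0$, let

$$\Gamma(y)=\int(y+z)\log(y+z)\,\sigma(dz).$$

By (5), $\Gamma''=1/\Pi$. Since $\sigma$ annihilates affine functions, $\Gamma$ and $\Gamma'$ vanish at infinity. Consequently

$$\Gamma(y)=\int_y^\infty\frac{t-y}{\Pi(t)}\,dt\ge\Gamma_\infty(y):=\int_y^\infty\frac{t-y}{\Pi_\infty(t)}\,dt.$$

The function $\Gamma_\infty$ is positive, decreasing and convex, and does not depend on $n$.

Fix all coordinates except $z_j$, and put $\phi_{-j}=\phi-z_j\phi_j$. Using again that $\sigma$ annihilates affine functions, we get

$$\int\Psi\,\sigma(dz_j)=\int_1^2\phi_j\,\Gamma(\phi_{-j}/\phi_j)\,dx .$$

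Now change the laws of the coordinates from $\nu_-$ to $\nu_+$, one at a time. On the interval $|x-3/2-j\ell|\le\ell$ we have $\phi_j\ge A/2$ and $E\phi_{-j}\le CA$. By Jensen's inequality, each change increases $E\Psi$ by at least $\tau^{-1}A\ell\,\Gamma_\infty(C)$. Hence

$$E_+\Psi-E_-\Psi\ge cN\eta .$$

Since $1\le\phi\le CAD^2$, the derivatives of $Z$ and $\Psi$ in any $z_j$ are bounded by $C\eta\log n$. By the Efron–Stein inequality, their standard deviations are $O(\eta\sqrt N\log n)=o(N\eta)$. The mean $\bar Z\in[1,C]$ of $Z$ is the same under both priors, and $0\le E_\pm\Psi\le C$ by (6). With $\xi_\pm=\log\bar Z-E_\pm\Psi/\bar Z$, we obtain

$$\xi=\xi_\pm+o_P(\eta^{as})\ \text{ under the respective priors},\qquad \xi_--\xi_+\ge c\eta^{as}. \tag{8}$$

*Step 4: the samples are indistinguishable.* Suppose we observe a Poisson process on $[1,2]$ with intensity $2nx\phi(x)$. Its total intensity is at least $2n$, so it has at least $n$ points with probability $1-o(1)$, uniformly in $z$. On that event, $n$ of its points chosen at random form an independent sample from $g$. It suffices to show that the two mixtures of Poisson processes are at total variation distance $o(1)$.

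The process is a superposition of a fixed background process and $N$ independent components. Component $j$ has a Poisson number of points with mean $\lambda_jz_j$, where $\lambda_j\le4\pi n\eta$. The law of their positions does not depend on $z_j$.

We have $\lambda_jz_j\le\pi D/50$. Expand the Poisson probabilities in powers of $\lambda_jz_j$ and use the matching moments. The two mixed laws of the $j$th count are then at distance at most

$$\sum_{l>D}\frac{(\pi D/25)^l}{l!}\le\sum_{l>D}\Big(\frac{e\pi}{25}\Big)^l\le2^{-D}.$$

The distance between the processes is thus at most $N2^{-D}\le200D/n=o(1)$.

Suppose an estimator had error below $(\xi_--\xi_+)/4$ with probability at least $3/4$ throughout the class. By (8), it would distinguish the priors with each error probability at most $0.3+o(1)$. This is impossible. Since $\eta\asymp(n\log n)^{-1}$, the theorem follows. ∎

### 3.2. An estimator attaining the bound

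By (4), the main task is to estimate $\theta$. With $\psi$ the digamma function, define the weighted spacing statistics

$$S_k=\frac1n\sum_{i=1}^{n-k}\frac{\log\{n(Y_{i+k:n}-Y_{i:n})\}-\psi(k)}{Y_{i:n}} .$$

The statistic $S_k$ averages $r$ over intervals of length about $k/n$. Theorem 3.1 indicates that a length of $1/(n\log n)$ is needed, and we reach it through a signed combination of the $S_k$. Signed weights were used by Berrett et al. (2019) to cancel the terms of a bias expansion. Our weights require no such expansion.

Let $L_m^{(\alpha)}$ denote the Laguerre polynomials, and let $e_k(x)=x^{k-1}e^{-x}/(k-1)!$. Define weights $c_{mk}$ and estimators $\hat\theta_m$ by

$$\kappa_m(x)=\frac{L_m^{(2)}(x)^2e^{-x}}{\sum_{j=1}^{m+1}j^2}=\sum_{k=1}^{2m+1}c_{mk}e_k(x),\qquad \hat\theta_m=\sum_{k=1}^{2m+1}c_{mk}S_k .$$

For example, $\hat\theta_0=S_1$ and $\hat\theta_1=(9S_1-6S_2+2S_3)/5$.

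We combine these estimators by a variant of the method of Lepski (1990). Put $\delta_m=20^m/\sqrt n$ and $m_n=\lfloor\log n\rfloor$. Let $\tilde\theta_0=\hat\theta_0$. For $1\le m\le m_n$, let $\tilde\theta_m$ be the point of $I_m=[\hat\theta_m-\delta_m,\hat\theta_m+\delta_m]$ nearest to $\tilde\theta_{m-1}$. The estimator is

$$\hat\xi_*=\mu_n\Big\{\tilde\theta_{m_n}+\frac1n\sum_{i=1}^n\frac{\log Y_i}{Y_i}\Big\}-\log\mu_n . \tag{9}$$

It does not involve $s$, $a$ or $M$.

For the analysis, let $Q\in\mathcal Q(s,a,M)$ and $\gamma=\min(as,2s,1/2)$. By Lemma 2.1, $w=1/R$ is bounded and Lipschitz. Also $\|\log r\|_p\le C$ for every finite $p$. Write $\langle\cdot\rangle_I$ for the average over an interval $I$, and put

$$J(I)=\log\langle r\rangle_I-\langle\log r\rangle_I\ge0,\qquad \Delta(t)=\int_0^{1-t}w(u)J([u,u+t])\,du .$$

Set $\Delta(t)=0$ for $t\ge1$.

**Lemma 3.2.** *For all $t>0$, $\Delta(t)\le Ct^\gamma$.*

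*Proof.* Let $\alpha=\gamma/s$. Then $\alpha\le\min(a,2)$, so $\int r^{-\alpha}\le C$.

Suppose first that $s\le1$. Let $|I|=t$ and $\varepsilon=M't^s$, so that $|r-\langle r\rangle_I|\le\varepsilon$ on $I$. If $\langle r\rangle_I\ge2\varepsilon$, Taylor's formula gives $J(I)\le C(\varepsilon/\langle r\rangle_I)^2$. Otherwise $J(I)\le\langle\log(2\varepsilon/r)\rangle_I$. In both cases $J(I)\le C\langle(\varepsilon/r)^\alpha\rangle_I$. Integration in $u$ proves the claim.

Now let $s>1$ and $\varepsilon=t^s$. The gap $J(I)$ is at most the oscillation of $\log(r+\varepsilon)$ on $I$ plus $\langle\log(1+\varepsilon/r)\rangle_I$. Since $\alpha<1$,

$$\Delta(t)\le Ct\int_0^1\frac{|r'|}{r+\varepsilon}+C\varepsilon^\alpha. \tag{10}$$

Call a point *steep* if $|r'|>M'r^{1-1/s}$ there. This is the failure of an inequality of Glaeser type; compare Ghisi and Gobbino (2013). Note that $-1<\alpha-1/s<0$. At points that are not steep, the integrand in (10) is at most $M'r^{-\alpha}\varepsilon^{\alpha-1/s}$. These points contribute at most $C\varepsilon^{\alpha-1/s}$.

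Let $\mathcal N(y)$ be the number of steep points with $r=y$, where $0<y\le M'$. Suppose that $d$ of them span an interval $I$ of length $l$. By Rolle's theorem, each of $r',\dots,r^{(d-1)}$ has a zero in $I$. The Hölder bound and repeated integration give

$$|r'|\le M'l^{s-1},\qquad |r-y|\le M'l^s\qquad\text{on }I.$$

Steepness and the first inequality imply $l>y^{1/s}$. The second then gives $r\le Cl^s$ on $I$. Hence

$$\int_Ir^{-\alpha}\ge cl^{1-\alpha s}\ge cy^{1/s-\alpha}.$$

Consecutive groups of $d$ points span disjoint intervals, so $\mathcal N(y)\le Cy^{\alpha-1/s}$. By the area formula, the steep points contribute

$$\int_0^{M'}\frac{\mathcal N(y)}{y+\varepsilon}\,dy\le C\varepsilon^{\alpha-1/s}.$$

Substitution in (10) completes the proof. ∎

**Lemma 3.3.** *For $2\le p<\infty$ and $1\le k\le2\log n+1$,*

$$\Big\|S_k-\theta-\int_0^\infty e_k(x)\Delta(x/n)\,dx\Big\|_p\le\frac{Ck^2}{\sqrt n}.$$

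*Proof.* Count the pairs of uniform observations with exactly $k-1$ others between them. This gives

$$ES_k=\int_0^1\beta_k(t)\int_0^{1-t}w(u)\big\{\log(nt)-\psi(k)+\log\langle r\rangle_{[u,u+t]}\big\}\,du\,dt,$$

where $\beta_k$ is the Beta$(k,n-k)$ density.

We have $\int\beta_k(t)\{\log(nt)-\psi(k)\}\,dt=\log n-\psi(n)=O(1/n)$. Also $\int_0^{1-t}w=\int_0^1w+O(t)$. The first two terms in braces therefore contribute $O(k^2/n)$.

For the third term, Fubini's theorem gives

$$\int_0^{1-t}w(u)\log\langle r\rangle_{[u,u+t]}\,du=\Delta(t)+\int_0^1w_t\log r,\qquad w_t(v)=\frac1t\int_{[v-t,v]\cap[0,1-t]}w .$$

The function $w_t$ is bounded, and $|w_t-w|\le Ct$ on $[t,1-t]$. By the Cauchy–Schwarz inequality, $\int w_t\log r=\theta+O(\sqrt t)$. The remainder integrates against $\beta_k$ to $O(\sqrt{k/n})$.

Moreover, $n^{-1}\beta_k(x/n)\le e_k(x)e^{(k+1)x/n}$. The total variation distance between the densities $n^{-1}\beta_k(\cdot/n)$ and $e_k$ is thus at most

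$$\{1-(k+1)/n\}^{-k}-1\le Ck^2/n.$$

Since $\Delta$ is bounded, the required estimate holds for $ES_k$.

To bound the fluctuations, put

$$A_{i,l}=Y_{i:n}^{-1}\big[\log\{n(Y_{i+l:n}-Y_{i:n})\}-\psi(k)\big],\qquad l\in\{k,k+1\}.$$

Let $\Lambda$ be the uncentred Hardy–Littlewood maximal function of $|\log r|$, so that $\|\Lambda\|_p\le C$. Because $\langle\log r\rangle_I\le\log\langle r\rangle_I\le\log M'$,

$$|A_{i,l}|\le C\big\{k+|\log (n(U_{i+l:n}-U_{i:n}))|+\Lambda(U_{i:n})\big\}.$$

The variable $n(U_{i+l:n}-U_{i:n})$ has density at most $1$ and mean at most $l$. Also $\sum_i\Lambda(U_{i:n})^p\le\sum_j\Lambda(U_j)^p$. Hence $\sum_{i,l}E|A_{i,l}|^p\le Cnk^p$.

Let $S_k^{(j)}$ be computed without $Y_j$, keeping the normalizing factors $n$ unchanged. Then $n(S_k-S_k^{(j)})$ is a signed sum of at most $2k+1$ of the $A_{i,l}$. Each $A_{i,l}$ occurs for at most $k+1$ values of $j$. Summing $p$th powers over $j$ and using exchangeability, we get $\|S_k-S_k^{(j)}\|_p\le Ck^2/n$.

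The $j$th Doob martingale difference of $S_k$ has at most twice this norm. The inequalities of Burkholder and Minkowski now give $\|S_k-ES_k\|_p\le Ck^2/\sqrt n$. ∎

**Theorem 3.4.** *Let $s,a>0$ and $\bar\rho_n=(n\log n)^{-s\min(a,2)}\vee n^{-1/2}$. For every finite $p\ge1$,*

$$\sup_{\mathcal Q(s,a,M)}\|\hat\xi_*-\xi\|_p\le C\bar\rho_n .$$

*For each member of the class and each $\varepsilon>0$, we also have $|\hat\xi_*-\xi|=O(\bar\rho_n\vee n^{-1/2+\varepsilon})$ almost surely.*

*Consequently, if $s\ge1/4$ or $a\le2$, and $M$ is sufficiently large, the minimax $L^p$ risk has exact order $\rho_n$.*

*Proof.* We use the classical identities

$$L_m^{(2)}=\sum_{j=0}^mL_j^{(1)}=\sum_{j=0}^m(m-j+1)L_j^{(0)}.$$

The $L_j^{(0)}$ are orthonormal for the weight $e^{-x}$. The $L_j^{(1)}$ are orthogonal for the weight $xe^{-x}$, with squared norms $j+1$. Hence $\kappa_m$ is a probability density with mean

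$$\frac{\sum_{j=1}^{m+1}j}{\sum_{j=1}^{m+1}j^2}=\frac3{2m+3}.$$

In particular, $\sum_kc_{mk}=1$. The formula $L_m^{(2)}(x)=\sum_i\binom{m+2}{i+2}(-x)^i/i!$ gives

$$\sum_k|c_{mk}|\le\sum_{i,j}\binom{m+2}{i+2}\binom{m+2}{j+2}2^{i+j}\le6\cdot9^m .$$

By Lemmas 3.2 and 3.3 and Jensen's inequality, $\hat\theta_m-\theta=b_m+\zeta_m$ for $m\le m_n$, where

$$0\le b_m=\int\kappa_m(x)\Delta(x/n)\,dx\le C\{n(m+1)\}^{-\gamma},\qquad \|\zeta_m\|_p\le \frac{C\,10^m}{\sqrt n}.$$

Let $V=\sum_{m\le m_n}(|\zeta_m|-\delta_m)_+$. Since $(|z|-\delta)_+\le|z|^5/\delta^4$,

$$\|V\|_p\le\sum_m\frac{\|\zeta_m\|_{5p}^5}{\delta_m^4}\le\frac C{\sqrt n}\sum_m\Big(\frac{10^5}{20^4}\Big)^m\le\frac C{\sqrt n}.$$

We have $|\tilde\theta_m-\theta|\le b_m+2\delta_m+V$ and $\operatorname{dist}(\theta,I_j)\le b_j+V$. Projection onto an interval satisfies

$$|\tilde\theta_j-\theta|\le\max\{|\tilde\theta_{j-1}-\theta|,\ \operatorname{dist}(\theta,I_j)\}.$$

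Therefore, for every $m\le m_n$,

$$|\tilde\theta_{m_n}-\theta|\le C\{n(m+1)\}^{-\gamma}+2\delta_m+V .$$

If $\gamma=1/2$, take $m=0$. Otherwise take $m=\lfloor(1/2-\gamma)\log n/(2\log20)\rfloor$. In both cases the deterministic terms are $O(\bar\rho_n)$.

The observations lie in $[1/M,2M]$, so the two sample means used in (9) have errors $O(n^{-1/2})$ in every $L^p$. Comparison with (4) proves the risk bound.

By Markov's inequality with $p$ large and the Borel–Cantelli lemma, these errors and $V$ are $O(n^{-1/2+\varepsilon})$ almost surely. This gives the second assertion. The last one follows from Theorem 3.1. ∎

## 4. Comparative study

### 4.1. The kernel plug-in estimator

The estimator (3) faces two errors. A large bandwidth removes oscillations of $q$ that matter for $\log q$. A small bandwidth leaves noise, which the logarithm turns into bias. The next theorem covers the Epanechnikov kernel used by Pavithradas and Rajesh (2025).

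**Theorem 4.1.** *Let $K$ be a Lipschitz probability density supported in $[-1,1]$, with $K(0)>0$. Let $as<1$, and let $M$ be sufficiently large. Then, for all large $n$,*

$$\inf_{0<h\le1}\ \sup_{\mathcal Q(s,a,M)}P\big(|\hat\xi_2-\xi|\ge cn^{-as/(1+as)}\big)\ge\frac14 .$$

*Proof.* Put $b=n^{-1/(1+as)}$. Then $b=o(n^{-1/2})$, and the asserted rate is $b^{as}=1/(nb)$. Let $C_0$ be a large constant, to be fixed in Case 1.

*Case 1: $h\ge C_0b$.* Put $W=b\lfloor b^{as-1}\rfloor$. Choose a smooth nonzero function $\varphi$ of period one and mean zero that vanishes near the integers and satisfies $|\varphi|\le1/2$. Define two laws for $Y$ by $R_0(0)=R_1(0)=1$ and

$$r_0(v)=b^s+(v-W)_+^s,\qquad r_1(v)=r_0(v)+b^s\varphi(v/b)\mathbf 1\{v\le W\}.$$

Both have bounded $s$-Hölder norm, and $\int r_j^{-a}\le2^aWb^{-as}+\int_0^1v^{-as}dv\le C$. By Lemma 2.1, they correspond to members of the class.

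Since $|R_1-R_0|\le b^{1+s}\mathbf 1_{[0,W]}$, formula (4) shows that the second entropy minus the first equals

$$\mu W\Big\{\int_0^1\log(1+\varphi)+o(1)\Big\}\le-c_1W,$$

where $\mu\ge1$ belongs to the first law and $c_1>0$.

Generate both samples from the same $U_i$, and distinguish their statistics by superscripts $0$ and $1$. Since $nb$ is a positive power of $n$, Chernoff's bound shows that, with probability tending to one,

$$\frac12\le\frac{n(U_{j:n}-U_{i:n})}{j-i}\le2\qquad\text{whenever }j-i\ge nb,$$

where $U_{0:n}=0$. We work on this event.

All increments of the $T_i$ lie in $[1/(3n),3/n]$. For each $u\in[0,1]$, at least $cnh$ consecutive kernel values in (3) are therefore at least $K(0)/2$. For large $C_0$, it follows that $q_{2n}^0,q_{2n}^1\ge cb^s$, with $c$ independent of $C_0$.

The differences $Y^1_{i:n}-Y^0_{i:n}$ are at most $b^{1+s}$ in absolute value, and vanish for $i>2nW$. Hence $|T_i^1-T_i^0|\le CWb^{1+s}$. We pass from $q_{2n}^1$ to $q_{2n}^0$ in two steps.

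- First replace $T_i^1$ by $T_i^0$. At each $u$, this affects at most $Cnh$ consecutive spacings, whose sum is at most $Ch$. Since $K$ is Lipschitz, the change is at most $CWb^{1+s}/h$.
- Then replace the spacings. Summation by parts bounds the change by $Cb^{1+s}/h$, and the change vanishes for $u>6W+h$.

Thus

$$|\hat\xi_2^1-\hat\xi_2^0|\le Cb^{-s}\int_0^1|q^1_{2n}-q^0_{2n}|\le C\frac bh(W+h)\le\frac{CW}{C_0}+Cb .$$

Since $b=o(W)$, we can fix $C_0$ so that this is at most $c_1W/2$. One of the two errors is then at least $c_1W/4$. For one of the two laws, this happens with probability at least $1/2-o(1)$.

*Case 2: $h<C_0b$.* Let $Y$ be uniform on $[1,2]$, so that $\mu=1/\log2$ and $q(u)=2^u/\mu$. Write $Y_{j+1:n}-Y_{j:n}=E_j/\sum_{i=0}^nE_i$, with independent standard exponential variables $E_i$. Put $\delta=n^{-1/2}$, $y_i=1+i/n$ and $t_i=\mu\log y_i$.

With probability at least $0.9$, we have $\sum E_i=n(1+O(\delta))$ and $\max_i|Y_{i:n}-y_i|=O(\delta)$. On this event, uniformly in $i$ and $j$,

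$$T_j-T_i=(1+O(\delta))(t_j-t_i). \tag{11}$$

Since $h=o(\delta)$,

$$\int_0^1\frac{q_{2n}}q\le(1+O(\delta))\,\mu\sum_j\frac{Y_{j+1:n}-Y_{j:n}}{Y_{j+1:n}}\le1+O(\delta).$$

With the nonnegative convex function $\Phi(x)=x-1-\log x$, this gives

$$\hat\xi_2-\xi\le C\delta-\int_0^1\Phi(q_{2n}/q). \tag{12}$$

Let $k=\lceil6C_0nb\rceil$, which is $o(\sqrt n)$. Consider the blocks $I=[T_i,T_{i+k}]$, for $i=0,k,2k,\dots$ with $i+k\le n$. If $\mathbb K$ is the distribution function of $K$, the $j$th spacing enters $\int_Iq_{2n}$ with weight

$$\mathbb K\Big(\frac{T_j-T_i}h\Big)-\mathbb K\Big(\frac{T_j-T_{i+k}}h\Big).$$

Let $\omega_j$ be the deterministic weight obtained by writing $t$ in place of $T$. The function $\mathbb K$ is Lipschitz and is constant on each side of $[-1,1]$. By (11), the two weights therefore differ by $O(\delta)$. Both vanish unless $i-k<j<i+2k$, and $\omega_j=1$ for $i+k/3\le j\le i+2k/3$.

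On $I$ we have $|I|\,q=(1+O(\delta))k/n$. Summing over $i-k<j<i+2k$ with $1\le j<n$, we obtain

$$\Big\langle\frac{q_{2n}}q\Big\rangle_I=\frac1k\sum_j\omega_jE_j+O\Big(\frac\delta k\sum_jE_j\Big).$$

The variable $\sum\omega_jE_j$ contains an independent gamma summand of shape at least $k/4$. Its density is therefore at most $Ck^{-1/2}$. For small $c$, each block thus satisfies

$$\Big|\frac1k\sum_j\omega_jE_j-1\Big|\ge\frac c{\sqrt k},\qquad \sum_jE_j\le4k$$

with probability at least $0.9$. By Markov's inequality, at least half of the blocks do so with probability at least $0.8$.

Apply Jensen's inequality on these blocks. With probability at least $0.7$, (12) then gives $\hat\xi_2-\xi\le C\delta-c/k$. Since $\delta=o(1/k)$ and $k\asymp nb$, the proof is complete. ∎

Table 1 collects the results for $s=2$. In particular, for $a<1/6$ no estimator attains the rate $(\log\log n/n)^{1/3}$ uniformly over the class.

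**Table 1.** Orders of the worst-case error over $\mathcal Q(2,a,M)$, for large $M$.

| Range of $a$ | Minimax rate, attained by $\hat\xi_*$ | Lower bound for $\hat\xi_2$ |
|---|---|---|
| $0<a<1/4$ | $(n\log n)^{-2a}$ | $n^{-2a/(1+2a)}$ |
| $a=1/4$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $1/4<a<1/2$ | $n^{-1/2}$ | $n^{-2a/(1+2a)}$ |
| $a\ge1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |

### 4.2. Infinitely smooth quantile densities

We finally ask whether more smoothness can replace Assumption 2. Let $(B_k)$ be a positive log-convex sequence with $B_0=1$. Let $\mathcal C(M)$ consist of the laws with finite entropy that satisfy Assumption 3 and

$$\int_0^1q\ge1/M,\qquad \|q^{(k)}\|_\infty\le M^{k+1}B_k\quad(k\ge0). \tag{13}$$

**Theorem 4.2.** *Let $M$ be sufficiently large. If $\sum_kB_{k-1}/B_k=\infty$, the minimax root mean squared error over $\mathcal C(M)$ has order $n^{-1/2}$, and $\hat\xi_*$ attains it. If the series converges, the minimax error is infinite for every $n$.*

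*Proof.* Suppose the series diverges. By the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8), no function satisfying (13) vanishes to infinite order at any point. The nonnegative functions satisfying (13) form a compact subset of $C^\infty[0,1]$. Hence there is an integer $d\ge1$ such that $\max_{k\le d}|q^{(k)}(u)|\ge1/d$ for all such $q$ and all $u$.

We can therefore divide $[0,1]$ into a fixed number of intervals, on each of which $|q^{(k)}|\ge1/(2d)$ for some $k\le d$. If $|q^{(k)}|\ge c$ on an interval and $k\ge1$, the part of that interval where $|q|\le\varepsilon$ has measure at most $C_k(\varepsilon/c)^{1/k}$ (Carbery et al., 1999). Thus $|\{q\le\varepsilon\}|\le C\varepsilon^{1/d}$, and

$$\mathcal C(M)\subset\mathcal Q\big(d,1/(2d),C\big).$$

Theorem 3.4 gives the upper bound. The linear family in the proof of Theorem 3.1 gives the lower bound.

Now suppose the series converges. Put $a_0=1$, $a_k=B_{k-1}/B_k$ and $\Sigma=\sum_{k\ge0}a_k$. Following the classical construction (Hörmander, 1990, Theorem 1.3.5), let $\chi$ be the convolution of the uniform densities on the intervals $[-a_k,a_k]$. It is smooth, symmetric and unimodal, is positive exactly on $(-\Sigma,\Sigma)$, and satisfies $|\chi^{(k)}|\le B_k$.

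With $\delta=1/(8n)$ and $0<\varepsilon\le1$, take

$$Q_\varepsilon(0)=1,\qquad q_\varepsilon(u)=\varepsilon+\chi\big(\Sigma u/(1-\delta)\big).$$

These laws belong to $\mathcal C(M)$, for an $M$ that does not depend on $n$ or $\varepsilon$. Their entropies tend to $-\infty$ as $\varepsilon\to0$.

The limit law is supported in $[1,2]$. It has an atom of mass $\delta$ at $Q_0(1)$ and a density on $(1,Q_0(1))$. On that interval, $g_\varepsilon$ converges pointwise to a function with integral at least $1-2\delta$.

By Fatou's lemma, $g_\varepsilon$ and $g_{\varepsilon'}$ are at total variation distance at most $4\delta$ for all sufficiently small $\varepsilon$ and $\varepsilon'$. The laws of the two samples are then at distance at most $1/2$, while their entropies can differ by any amount. The two-point argument gives infinite risk. ∎

Taking $B_k=(k!)^2$ shows that, for large $M$, Assumption 2 cannot simply be dropped from $\mathcal Q(s,a,M)$, however large $s$ is.

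## 5. Conclusion

When the quantile density may vanish, the accuracy of entropy estimation from length-biased data is governed by the product of its smoothness $s$ and its negative moment order $a$. Under Assumptions 1–3 with $M$ large, and for $s\ge1/4$ or $a\le2$, the minimax rate is $(n\log n)^{-as}\vee n^{-1/2}$. A single spacing estimator attains it throughout this range. If also $as<1$, the kernel estimators covered by Theorem 4.1 lose a power of $n$.

For $s<1/4$ and $a>2$, our upper and lower bounds remain valid but do not match. The constants in (9) were chosen for the proof, and we have not studied the estimator's finite-sample performance.
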